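# A greedy resolvent algorithm for systems of set-valued variational inclusions involving relative $(A,\eta)$-maximal monotone operators under a block P-condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the system of $m$ set-valued variational inclusions with relative $(A,\eta)$-maximal monotone operators in Hilbert spaces introduced by Xiong and Lan. The coupling terms are Lipschitz continuous and have closed, possibly nonconvex values. We replace the relaxed cocoercivity and weak coupling hypotheses of their main theorem by a block P-condition. It asks that, between two nearby points with matched selections, the resolvent residual satisfy a uniform monotonicity inequality in just one block, which may depend on the points. Under this condition the system is solvable. Moreover, an algorithm that relaxes only the block with the largest residual converges strongly and linearly, with small constant steps or with adaptive steps. The condition admits arbitrarily strong coupling and operators that are not monotone for any inner product. For single-valued Lipschitz coupling and ordinary maximal monotone operators, it characterizes Lipschitz stability of the solution, uniformly over those operators.

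**Keywords:** system of set-valued variational inclusions; relative $(A,\eta)$-maximal monotone operator; uniform P-function; Gauss–Southwell rule; linear convergence; error bound

## 1 Introduction

Equilibrium models with several interacting components lead to systems of variational inequalities and inclusions, which are usually solved by means of resolvent operators. Verma [1] treated systems of variational inequalities by projection methods. Fang *et al.* [2] considered two coupled inclusions with $(H,\eta)$-monotone operators, Agarwal and Verma [3] brought in relative $(A,\eta)$-maximal monotone operators, and Cao [4] allowed $m$ components with noncompact set-valued terms. Xiong and Lan [5] combined these settings in the following problem: find $x_i^*\in H_i$ and $u_{ij}^*\in U_{ij}(x_j^*)$ such that

$$0\in F_i(u_{i1}^*,\dots,u_{im}^*)+M_i(g_i(x_i^*)),\qquad i=1,\dots,m. \tag{1.1}$$

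Their main result [5, Theorem 3.1] gives a solution and the strong convergence of a resolvent iteration with Nadler's selections [6]. It assumes that each $F_i$ is relaxed cocoercive in its own argument, and that every column sum of a nonnegative matrix $K$ of Lipschitz gains is less than one. Resolvents and Nadler's selections also underlie later work such as [7].

In contraction arguments of this kind, Perov's theorem [8] and its set-valued versions [9] replace the column sums by the spectral radius. Ćwiszewski and Kryszewski [10] have recently obtained a fixed point theorem that admits spectral radius one. All these conditions limit the size of the coupling. Strong coupling can be handled if the system is monotone [11], monotone relative to an auxiliary operator [12, 13], or semimonotone [14]. Those hypotheses are inequalities for a sum over all blocks.

On the other hand, the finite-dimensional theory suggests that one block at a time should suffice. A map $F=(F_1,\dots,F_m)$ is a *uniform P-function* if, for some $\mu>0$ and all $x,y$,

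$$\max_i\,\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge\mu\Big(\sum_j\|x_j-y_j\|\Big)^2. \tag{1.2}$$

In finite dimensions, continuity and (1.2) give unique solvability of variational inequalities on products of closed convex sets; see [15] and [16, Section 3.5]. Pivoting, Newton-type and merit function methods exploit this property. The standard projection and best response iterations, however, require monotonicity or a spectral radius condition [16, 17]. Linear equations with a P-matrix can be solved by a stationary iteration with suitably unequal step sizes [18]. Southwell's rule [19], which relaxes the equation with the largest residual, is known to converge for Hermitian positive definite and generalized diagonally dominant matrices [20]. We know of no convergence theorem for this rule under the P-property alone, even in the following special cases of (1.1).

**Example 1.1** If $U_{ij}=g_i=I$, then (1.1) becomes

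$$0\in F_i(x)+M_i(x_i),\qquad i=1,\dots,m. \tag{1.3}$$

When the $M_i$ are normal cones, this is a variational inequality on a product set, as in Nash equilibrium problems.

**Example 1.2** If, further, $H_i=\mathbb R$, $F(x)=Qx+q$ and $M_i$ is the normal cone of $[0,\infty)$, then (1.3) is a linear complementarity problem. Here (1.2) holds exactly when all principal minors of $Q$ are positive [21].

In this paper we impose a condition of type (1.2) on the resolvent residual of (1.1). We keep the standing assumptions (A1) and (A2) below, which come from [5], and drop relaxed cocoercivity and the column sum condition. We prove solvability, an error bound, and linear convergence of a greedy version of the algorithm of [5] with small or adaptive steps (Theorems 3.1 and 3.2).

The hypotheses used in the proof of [5, Theorem 3.1] imply our condition, and so does their spectral radius version (Corollary 3.1). Example 3.1 satisfies our condition although it is neither weakly coupled nor monotone. For (1.3) with Lipschitz $F$, the condition is necessary for Lipschitz stability that is uniform over all maximal monotone $M_i$ (Theorem 3.3).

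## 2 Preliminaries

Let $H,H_1,\dots,H_m$ be nonzero real Hilbert spaces. We give $X=H_1\times\cdots\times H_m$ the norm $\|x\|_*=\sum_i\|x_i\|$. The Hausdorff distance between nonempty closed sets, which may be infinite, is denoted by $D$.

**Definition 2.1** Let all constants below be positive, and let the inequalities hold for all $x,y\in H$.

(i) $T:H\to H$ is *$r$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge r\|x-y\|^2$, and *$\beta$-Lipschitz* if $\|Tx-Ty\|\le\beta\|x-y\|$.

(ii) $\eta:H\times H\to H$ is *$t$-strongly monotone* if $\langle\eta(x,y),x-y\rangle\ge t\|x-y\|^2$, and *$\tau$-Lipschitz* if $\|\eta(x,y)\|\le\tau\|x-y\|$.

(iii) A map $U$ with nonempty closed values is *$D$-$\gamma$-Lipschitz* if $D(U(x),U(y))\le\gamma\|x-y\|$.

**Definition 2.2** ([3]) A set-valued operator $M$ on $H$ is *relative $(A,\eta)$-maximal monotone* if $(A+\rho M)(H)=H$ for every $\rho>0$, and

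$$\langle v-w,\eta(Ax,Ay)\rangle\ge0\quad\text{whenever } v\in M(x),\ w\in M(y).$$

**Lemma 2.1** ([3]) *Let $\eta$ be $t$-strongly monotone and $\tau$-Lipschitz, let $A$ be $r$-strongly monotone, and let $M$ be relative $(A,\eta)$-maximal monotone. Then $(A+\rho M)^{-1}$ is single-valued and $\frac{\tau}{rt}$-Lipschitz on $H$.*

*Proof* Let $z\in(A+\rho M)x$ and $z'\in(A+\rho M)y$. Then

$$t\|Ax-Ay\|^2\le\langle z-z',\eta(Ax,Ay)\rangle\le\tau\|z-z'\|\,\|Ax-Ay\|.$$

It remains to use $\|Ax-Ay\|\ge r\|x-y\|$. □

The following assumptions are in force throughout, for $i,j=1,\dots,m$.

**(A1)** On $H_i$, the map $\eta_i$ is $\tau_i$-Lipschitz and $t_i$-strongly monotone, $A_i$ is $\beta_i$-Lipschitz and $r_i$-strongly monotone, $g_i$ is $\xi_i$-Lipschitz and $\delta_i$-strongly monotone, and $M_i$ is relative $(A_i,\eta_i)$-maximal monotone.

**(A2)** $U_{ij}$ maps $H_j$ to its nonempty closed subsets and is $D$-$\gamma_{ij}$-Lipschitz. The map $F_i:X\to H_i$ is $\zeta_{ij}$-Lipschitz in its $j$th argument.

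Fix $\rho_1,\dots,\rho_m>0$ and put $R_i=(A_i+\rho_iM_i)^{-1}$. For an array $u=(u_{ij})$, write $u_i=(u_{i1},\dots,u_{im})$.

**Definition 2.3** A pair $(x,u)$ is *admissible* if $u_{ij}\in U_{ij}(x_j)$ for all $i,j$. Its *residual* has the blocks

$$E_i(x,u)=g_i(x_i)-R_i\big[A_i(g_i(x_i))-\rho_iF_i(u_i)\big].$$

Two admissible pairs $(x,u)$ and $(x',u')$ are *$\varepsilon$-matched* if

$$\|u_{ij}-u'_{ij}\|\le(1+\varepsilon)\gamma_{ij}\|x_j-x'_j\|\quad\text{for all } i,j.$$

**Definition 2.4** The system satisfies *condition* (P), with constants $\alpha>0$, $\varepsilon\in(0,1]$ and $\ell\in(0,\infty]$, if the following holds. For any two $\varepsilon$-matched pairs with $0<\|x-x'\|_*\le\ell$, there is an index $i$ such that $x_i\ne x_i'$ and

$$\langle E_i(x,u)-E_i(x',u'),x_i-x'_i\rangle\ge\alpha\|x_i-x'_i\|\,\|x-x'\|_*. \tag{2.1}$$

**Remark 2.1** The index in (2.1) may depend on the two pairs, and nothing is required of the other blocks. If all $U_{ij}$ are single-valued, any two admissible pairs are matched.

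We shall also use the following consequence of the triangle inequality:

$$\Big\|\frac{y}{\|y\|}-\frac{z}{\|z\|}\Big\|\le\frac{2\|y-z\|}{\|z\|},\qquad y,z\neq0. \tag{2.2}$$

## 3 Iterative algorithms and convergence analysis

We first give the algorithms and prove their convergence under (P). We then derive (P) from hypotheses on the data and examine its necessity.

**Lemma 3.1** *An admissible pair solves* (1.1) *if and only if its residual is zero. Each $E_i$ is continuous. Moreover, $1$-matched pairs satisfy $\|E_i(x,u)-E_i(x',u')\|\le L\|x-x'\|_*$, where*

$$L=\max_i\Big\{\xi_i+\frac{\tau_i}{r_it_i}\Big(\beta_i\xi_i+2\rho_i\max_j\zeta_{ij}\gamma_{ij}\Big)\Big\}.$$

*Proof* The equation $E_i(x,u)=0$ means that $A_i(g_i(x_i))-\rho_iF_i(u_i)\in(A_i+\rho_iM_i)(g_i(x_i))$, which is the $i$th inclusion of (1.1). The other assertions follow from Lemma 2.1 and the bound $\|F_i(u_i)-F_i(u_i')\|\le\sum_j\zeta_{ij}\|u_{ij}-u'_{ij}\|$. □

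**Algorithm 3.1**

Step 1. Choose an admissible pair $(x^0,u^0)$ and set $n=0$.

Step 2. Compute $E_i^n=E_i(x^n,u^n)$ and $e_n=\max_i\|E_i^n\|$. Choose any $i_n$ with $\|E^n_{i_n}\|=e_n$.

Step 3. With a step size $\lambda_n>0$, put

$$x_{i_n}^{n+1}=x_{i_n}^n-\lambda_nE_{i_n}^n,\qquad x_j^{n+1}=x_j^n\quad(j\ne i_n).$$

Step 4. With a tolerance $\varepsilon_n\in(0,1]$, choose $u_{ij}^{n+1}\in U_{ij}(x_j^{n+1})$ such that

$$\|u_{ij}^{n+1}-u_{ij}^n\|\le(1+\varepsilon_n)\gamma_{ij}\|x_j^{n+1}-x_j^n\|. \tag{3.1}$$

Increase $n$ by one and go to Step 2.

**Remark 3.1** Step 4 is Nadler's selection [6], and it is possible by (A2). If $e_n=0$, then the current pair is a solution and the iterates remain there. In our notation, the algorithm of [5] is $x_i^{n+1}=x_i^n-\lambda E_i^n$ for *all* $i$. The two methods evaluate the same resolvents, but ours moves only one block.

The next algorithm selects $\lambda_n$ and $\varepsilon_n$ without knowing $L$ or the constants in (P).

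**Algorithm 3.2** Start with $\nu=1$ and the reference index $p=0$. Run Algorithm 3.1 with $\lambda_n=\nu/\max\{1,e_n\}$ and $\varepsilon_n=\nu$. After each step, proceed as follows.

(i) If $e_{n+1}\le e_p/2$, set $p=n+1$.

(ii) Otherwise, if $n+1-p\ge\nu^{-2}\max\{1,e_p\}$, halve $\nu$ and set $p=n+1$.

For either algorithm, denote the step lengths and path lengths by

$$h_n=\lambda_ne_n=\|x^{n+1}-x^n\|_*,\qquad s(a,b)=\sum_{a\le n<b}h_n,\qquad T_n=\sum_{k\ge n}h_k.$$

Consecutive iterates are $1$-matched. Hence Lemma 3.1 gives, for $a\le b$,

$$\|E_i^a-E_i^b\|\le Ls(a,b),\qquad |e_a-e_b|\le Ls(a,b). \tag{3.2}$$

**Lemma 3.2** *If $\sum_nh_n<\infty$ and $\liminf_n e_n=0$, then $(x^n,u^n)$ converges strongly to a solution $(x^*,u^*)$ of* (1.1), *and*

$$\|x^n-x^*\|_*\le T_n,\qquad\|u_{ij}^n-u_{ij}^*\|\le2\gamma_{ij}T_n. \tag{3.3}$$

*Proof* By (3.1), both sequences are Cauchy and their limits satisfy (3.3). Furthermore,

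$$\operatorname{dist}(u_{ij}^*,U_{ij}(x_j^*))\le\|u_{ij}^*-u_{ij}^n\|+\gamma_{ij}\|x_j^n-x_j^*\|\to0.$$

The values of $U_{ij}$ are closed, so the limit is admissible. Its residual is zero by continuity, and Lemma 3.1 applies. □

Now suppose that (P) holds. Enlarging $L$ if necessary, we assume that $L\ge\alpha$. Fix $\vartheta\in(0,\frac12]$ and set

$$N=\frac{8L}{\vartheta\alpha},\quad\sigma=\frac{\vartheta\varepsilon\alpha}{24L},\quad\lambda^*=\frac{\sigma}{4LN^m},\quad h^*=\frac{\ell}{2N^m},\quad\kappa=\frac{1-\vartheta}{1+\vartheta}\,\alpha. \tag{3.4}$$

We call step $n$ *small* if

$$\lambda_n\le\lambda^*,\qquad h_n\le h^*,\qquad\varepsilon_n\le\varepsilon/2.$$

The middle requirement is void when $\ell=\infty$.

A small step can increase $e_n$. The next lemma shows that such increases cannot accumulate. Its proof looks backwards on $m+1$ length scales, in order to find a stretch of the path on which every block that moved was also moved near the end.

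**Lemma 3.3** *Assume* (P). *If the steps $p\le n<b$ are small, then*

$$e_b+(1-\vartheta)\alpha\,s(p,b)\le(1+\vartheta)e_p. \tag{3.5}$$

*Proof* The case $e_p=0$ is trivial, so let $e_p>0$. By (3.2),

$$e_{n+1}\ge(1-L\lambda^*)e_n\ge(1-\sigma/4)e_n,\qquad p\le n<b. \tag{3.6}$$

Thus $e_p,\dots,e_b$ are all positive. We first prove the following claim.

*Claim. If $s(p,b)\ge\sigma e_b/(2L)$, then there is $a\in[p,b)$ with $e_b+(1-\vartheta)\alpha\,s(a,b)\le e_a$.*

Write $e=e_b$ and $h=\min\{2\lambda^*e,h^*\}$. By (3.4),

$$N^mh\le\min\Big\{\frac{\sigma e}{2L},\frac{\ell}{2}\Big\}. \tag{3.7}$$

For $k=0,\dots,m$ we may therefore let $a_k$ be the largest index in $[p,b)$ with $s(a_k,b)\ge N^kh$. Then $s(a_k+1,b)<N^kh$, so (3.2) and (3.7) give $e_{a_k+1}\le(1+\sigma/2)e$. By (3.6) we get $e_{a_k}\le2e$, and hence $h_{a_k}\le h$. Consequently,

$$N^kh\le s(a_k,b)\le2N^kh. \tag{3.8}$$

The sets $S_k=\{i_n:a_k\le n<b\}$ satisfy

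$$\emptyset\neq S_0\subseteq S_1\subseteq\dots\subseteq S_m\subseteq\{1,\dots,m\}.$$

So $S_{k-1}=S_k$ for some $k\in\{1,\dots,m\}$. Fix this $k$, and put $a=a_k$ and $s=s(a,b)$. By (3.7) and (3.8),

$$Ls\le\sigma e,\qquad s\le\ell,\qquad s(a_{k-1},b)\le2s/N.$$

Let $j\in S_k$. Then $j=i_n$ for some $n\in[a_{k-1},b)$, and for this $n$ we have $\|E_j^n\|=e_n$. Both inequalities in (3.2) together yield

$$\|E_j^b\|\ge e-2Ls(n,b)\ge e-\frac{4Ls}{N}=e-\frac{\vartheta\alpha s}{2}\ge\frac e2. \tag{3.9}$$

Put $v_j=E_j^b/\|E_j^b\|$. For every $n\in[a,b)$ with $i_n=j$, it follows from (2.2), (3.2) and (3.9) that

$$\Big\|\frac{E_j^n}{e_n}-v_j\Big\|\le\frac{4Ls}{e}\le4\sigma.$$

Let $d=x^a-x^b$, and let $s_j$ be the sum of $h_n$ over these $n$. Since $d_j$ is the sum of the corresponding vectors $h_nE_j^n/e_n$, we have $\|d_j-s_jv_j\|\le4\sigma s_j$. Using (2.2) again, we obtain

$$\|d_j\|\ge(1-4\sigma)s_j>0,\qquad\Big\|\frac{d_j}{\|d_j\|}-v_j\Big\|\le8\sigma\qquad(j\in S_k). \tag{3.10}$$

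For $j\notin S_k$ we have $d_j=0$, and we put $s_j=0$. Thus $(1-4\sigma)s\le\|d\|_*\le s\le\ell$.

Next, (3.1), (3.10) and $4\sigma\le\varepsilon/4$ give, for all $i,j$,

$$\|u_{ij}^a-u_{ij}^b\|\le\Big(1+\frac\varepsilon2\Big)\gamma_{ij}s_j\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\gamma_{ij}\|d_j\|\le(1+\varepsilon)\gamma_{ij}\|d_j\|.$$

The pairs $(x^a,u^a)$ and $(x^b,u^b)$ are therefore $\varepsilon$-matched. Condition (P) provides an index $i$ with $d_i\ne0$, hence $i\in S_k$, such that

$$\Big\langle E_i^a-E_i^b,\frac{d_i}{\|d_i\|}\Big\rangle\ge\alpha(1-4\sigma)s.$$

Combining this with (3.2), (3.9) and (3.10), we find

$$\begin{aligned}
e_a\ge\langle E_i^a,v_i\rangle&=\|E_i^b\|+\langle E_i^a-E_i^b,v_i\rangle\\
&\ge e-\frac{\vartheta\alpha s}{2}+\alpha(1-4\sigma)s-8\sigma Ls\\
&\ge e+(1-\vartheta)\alpha s.
\end{aligned}$$

The last inequality uses $4\sigma\alpha+8\sigma L\le12\sigma L\le\vartheta\alpha/2$. This proves the claim.

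Apply the claim at $b$, then at the resulting index $a$, and so on for as long as its hypothesis holds. We arrive at an index $q\in[p,b]$ such that

$$e_b+(1-\vartheta)\alpha\,s(q,b)\le e_q,\qquad Ls(p,q)<\sigma e_q/2.$$

By (3.2), $(1-\sigma/2)e_q\le e_p$. Since $\alpha\le L$, it follows that

$$e_b+(1-\vartheta)\alpha\,s(p,b)\le\Big(1+\frac\sigma2\Big)e_q\le\frac{1+\sigma/2}{1-\sigma/2}\,e_p\le(1+\vartheta)e_p.$$

This is (3.5). □

We can now state the main result.

**Theorem 3.1** *Assume* (A1), (A2) *and* (P). *Then* (1.1) *has a solution. If $\mathcal S$ is the set of $x$-components of solutions, then every admissible pair satisfies*

$$\inf_{x^*\in\mathcal S}\|x-x^*\|_*\le\frac1\alpha\max_i\|E_i(x,u)\|. \tag{3.11}$$

*With the constants* (3.4), *the following statements also hold.*

(i) *Suppose that all steps $n\ge p$ of Algorithm* 3.1 *are small and that $\sum_n\lambda_n=\infty$. Then $(x^n,u^n)$ converges strongly to a solution, and* (3.3) *holds with*

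$$T_n\le\frac{e_p}{\kappa}\exp\Big(-\kappa\sum_{k=p}^{n-1}\lambda_k\Big),\qquad n\ge p. \tag{3.12}$$

(ii) *Suppose that $\lambda_n\equiv\lambda\le\lambda^*$, $2\lambda e_0\le h^*$ and $\varepsilon_n\le\varepsilon/2$. Then* (i) *applies with $p=0$, so the convergence is linear with ratio at most $\exp(-\kappa\lambda)$.*

(iii) *If all $U_{ij}$ are single-valued and $\ell=\infty$, then the solution is unique.*

*Proof* (i) Let $n\ge p$. Apply Lemma 3.3 to the steps from $n$ to $b$, and let $b\to\infty$. This gives $\kappa T_n\le e_n$. Therefore

$$T_{n+1}=T_n-\lambda_ne_n\le(1-\kappa\lambda_n)T_n,$$

which implies (3.12). Since $\sum_n\lambda_ne_n<\infty$ and $\sum_n\lambda_n=\infty$, we have $\liminf_ne_n=0$. Now use Lemma 3.2.

(ii) If all steps before $b$ are small, then Lemma 3.3 gives $e_b\le2e_0$. Hence $h_b\le2\lambda e_0\le h^*$, and step $b$ is small too. By induction, all steps are small.

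Parameters as in (ii) can be chosen for every admissible starting pair. So a solution exists, and it satisfies $\|x^0-x^*\|_*\le e_0/\kappa$. Letting $\vartheta\to0$ gives (3.11).

(iii) Two distinct solutions would be matched pairs with zero residuals, contrary to (2.1). □

**Remark 3.2** The constant in (3.11) is attained for $m=1$ and $E_1=\alpha x_1$. The largest component is a familiar Lyapunov function in fluid models of longest-queue-first scheduling [22]. Lemma 3.3 is also related in spirit to the oscillation inequalities for the Skorokhod problem [23], although no result of that theory is used here.

**Theorem 3.2** *Assume* (A1), (A2) *and* (P). *Then, from every admissible starting pair, the sequences $\{x^n\}$ and $\{u^n\}$ of Algorithm* 3.2 *converge strongly and R-linearly to a solution of* (1.1).

*Proof* Take $\vartheta=\frac12$. Suppose that a value $\nu<\min\{\lambda^*,h^*,\varepsilon/2,\kappa/2\}$ is halved on reaching an index $b$, and let $p$ be the preceding reference index. Then $e_p>0$, the steps $p\le n<b$ are small, and $e_n\ge e_p/2$ for these $n$. Since $h_n=\nu\min\{1,e_n\}$, we get

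$$s(p,b)\ge\nu^{-2}\max\{1,e_p\}\cdot\frac\nu2\min\{1,e_p\}=\frac{e_p}{2\nu}>\frac{e_p}{\kappa}.$$

This contradicts (3.5). Hence $\nu$ is constant from some reference index $p_0$ on.

At each later reference index, the residual is at most half of that at the preceding one. Consecutive reference indices are therefore at most $B=\lceil\nu^{-2}\max\{1,e_{p_0}\}\rceil$ apart. Also $e_{n+1}\le(1+L)e_n$, because $\lambda_n\le1$. Thus

$$h_n\le e_n\le(1+L)^B\,2^{-\lfloor(n-p_0)/B\rfloor}e_{p_0},\qquad n\ge p_0,$$

and Lemma 3.2 completes the proof. □

We next compare (P) with the hypotheses of [5]. Let $u_{ii}\in U_{ii}(x_i)$ and $u_{ii}'\in U_{ii}(x_i')$. Let $f=F_i(\dots,u_{ii},\dots)-F_i(\dots,u'_{ii},\dots)$, with the other arguments held at arbitrary common values. The relaxed cocoercivity used in the proof in [5] states that, with constants $c_i,\mu_i>0$,

$$\langle f,A_i(g_i(x_i))-A_i(g_i(x_i'))\rangle\ge-c_i\|f\|^2+\mu_i\|g_i(x_i)-g_i(x_i')\|^2. \tag{3.13}$$

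Define the matrix $K$ by

$$\begin{aligned}
K_{ii}&=\sqrt{1-2\delta_i+\xi_i^2}+\frac{\tau_i}{r_it_i}\sqrt{\beta_i^2\xi_i^2-2\rho_i\mu_i\delta_i^2+(2\rho_ic_i+\rho_i^2)\zeta_{ii}^2\gamma_{ii}^2},\\
K_{ij}&=\frac{\rho_i\tau_i\zeta_{ij}\gamma_{ij}}{r_it_i}\qquad(j\ne i).
\end{aligned}$$

The condition of [5, Theorem 3.1] is $\sum_iK_{ij}<1$ for every $j$. It implies that the spectral radius $\operatorname{spr}K$ is less than one.

**Corollary 3.1** *Assume* (A1), (A2), (3.13) *and $\operatorname{spr}K<1$. Then* (P) *holds with $\ell=\infty$. In this case Algorithm* 3.1 *with $\varepsilon_n\to0$ converges R-linearly to a solution for every constant step $\lambda\in(0,1]$.*

*Proof* Let $K^\varepsilon$ be obtained from $K$ by replacing each $\gamma_{ij}$ with $(1+\varepsilon)\gamma_{ij}$. Choose $\varepsilon\in(0,1]$ with $\operatorname{spr}K^\varepsilon<1$.

Put $G_i=x_i-E_i$. Given two $\varepsilon$-matched pairs, write $d=x-x'$, and let $\Delta$ denote the difference between the values of a quantity at the two pairs. As in [5], we have

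$$\|\Delta G_i\|\le\|d_i-\Delta g_i\|+\frac{\tau_i}{r_it_i}\Big(\|\Delta(A_i\circ g_i)-\rho_if\|+\rho_i\sum_{j\ne i}\zeta_{ij}\|\Delta u_{ij}\|\Big).$$

Expanding the squares and using (3.13) gives

$$\begin{aligned}
\|d_i-\Delta g_i\|^2&\le(1-2\delta_i+\xi_i^2)\|d_i\|^2,\\
\|\Delta(A_i\circ g_i)-\rho_if\|^2&\le(\beta_i^2\xi_i^2-2\rho_i\mu_i\delta_i^2)\|d_i\|^2+(2\rho_ic_i+\rho_i^2)\|f\|^2.
\end{aligned}$$

Since $\|f\|\le(1+\varepsilon)\zeta_{ii}\gamma_{ii}\|d_i\|$, it follows that $\|\Delta G_i\|\le\sum_jK_{ij}^\varepsilon\|d_j\|$.

Let $\pi^T=(1,\dots,1)\sum_{k\ge0}(K^\varepsilon)^k$ and $\alpha=1/\sum_i\pi_i$. Then $\pi_i\ge1$ and $\pi^T(I-K^\varepsilon)=(1,\dots,1)$. Hence

$$\sum_i\pi_i\big(\|d_i\|-\|\Delta G_i\|\big)\ge\|d\|_*. \tag{3.14}$$

If $d\neq0$, some index $i$ therefore satisfies $\|d_i\|-\|\Delta G_i\|\ge\alpha\|d\|_*>0$. As $\Delta E_i=d_i-\Delta G_i$, this gives (2.1).

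For the last assertion, put $V_n=\sum_i\pi_i\|E_i^n\|$, so that $e_n\le V_n\le e_n/\alpha$. We have

$$E^{n+1}=E^n+(x^{n+1}-x^n)-(G^{n+1}-G^n).$$

Adding $x^{n+1}-x^n$ to $E^n$ multiplies block $i_n$ by $1-\lambda$ and leaves the other blocks unchanged. Once $\varepsilon_n\le\varepsilon$, inequality (3.14) thus yields

$$V_{n+1}\le V_n-\pi_{i_n}h_n+(\pi_{i_n}-1)h_n=V_n-\lambda e_n\le(1-\alpha\lambda)V_n.$$

Now apply Lemma 3.2. □

**Remark 3.3** In [5], relaxed cocoercivity is defined with $x_i,x_i'$ in place of $g_i(x_i),g_i(x_i')$, but it is applied in the form (3.13). The two forms agree when $g_i=I$. For other $g_i$, the form in the definition is not sufficient.

To see this, take $m=2$, $H_i=\mathbb R$, $A_i=U_{ij}=I$, $\eta_i(x,y)=x-y$, $M_i=0$ and $g_i(x)=5x/4$. Let $F_1=x_1-x_2+1$ and $F_2=x_2-x_1+1$. The definition in [5] holds with $c_i=4/9$ and $\mu_i=13/9$, and $\rho_i=1/2$ makes both column sums equal to $3/4$. Yet $F_1+F_2=2$, so there is no solution. We therefore read [5, Theorem 3.1] with (3.13).

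When $\eta_i(x,y)=x-y$, condition (P) follows from a hypothesis that involves neither the $M_i$ nor a bound on the size of the coupling. Lipschitz strongly monotone maps are bijections with Lipschitz inverses. We may therefore use the variables $A_i(g_i(x_i))$, replacing $M_i$ by $M_i\circ A_i^{-1}$ and $U_{ij}$ by $U_{ij}\circ(A_j\circ g_j)^{-1}$. The resulting system has $A_i=g_i=I$, and its $M_i$ are maximal monotone in the ordinary sense [24]. We state the result in these variables.

**Corollary 3.2** *Assume* (A2). *Let $A_i=g_i=I$ and $\eta_i(x,y)=x-y$, and let the $M_i$ be maximal monotone. Suppose that, for some $\mu>0$, $\varepsilon\in(0,1]$ and $\ell\in(0,\infty]$,*

$$\max_i\,\langle F_i(u_i)-F_i(u_i'),x_i-x_i'\rangle\ge\mu\|x-x'\|_*^2 \tag{3.15}$$

*for all $\varepsilon$-matched pairs with $\|x-x'\|_*\le\ell$. Put $\Lambda=2\max_{i,j}\zeta_{ij}\gamma_{ij}$ and take $\rho_i=\rho\le\mu/\Lambda^2$. Then* (P) *holds with $\alpha=\rho\mu/2$, so Theorems* 3.1 *and* 3.2 *apply.*

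*Proof* Keep the notation $d$, $\Delta$ and $G_i$. Let $d\ne0$, and let $i$ attain the maximum in (3.15). Then $d_i\ne0$. Since $R_i$ is nonexpansive and $\|\Delta F_i\|\le\Lambda\|d\|_*$,

$$\|\Delta G_i\|^2\le\|d_i-\rho\Delta F_i\|^2\le\|d_i\|^2-\rho\mu\|d\|_*^2.$$

Hence $\langle\Delta E_i,d_i\rangle\ge\frac12(\|d_i\|^2-\|\Delta G_i\|^2)\ge\frac{\rho\mu}{2}\|d_i\|\,\|d\|_*$. □

**Example 3.1** In the setting of Corollary 3.2, let $m=3$ and $H_i=\mathbb R$, and read indices modulo $3$. Fix any $b>2$ and put

$$F_i(u_i)=u_{ii}+b\,u_{i,i+1}+u_{i,i+2},\qquad U_{ii}=U_{i,i+1}=I.$$

Let $U_{i,i+2}$ be any $D$-$\frac1{16b}$-Lipschitz map with nonempty closed values. Let $M_i$ be any maximal monotone operator.

To verify (3.15), we use homogeneity and symmetry to assume that $d_1=1=\max_j|d_j|$. Choose

- $i=1$ if $d_2\ge-1/(2b)$;
- $i=2$ if $d_2<-1/(2b)$ and $d_3\le1/(4b^2)$;
- $i=3$ otherwise.

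In each case $|d_i|\ge1/(4b^2)$ and $\operatorname{sgn}(d_i)(d_i+bd_{i+1})\ge1/(4b)$. For $1$-matched pairs, the set-valued term changes by at most $1/(8b)$. Since $\|d\|_*\le3$, inequality (3.15) holds with $\mu=1/(288b^3)$ and $\ell=\infty$.

Now specialize to $U_{i,i+2}=\{0\}$ and $M_i=0$. The system becomes $Qx=0$, where $Q$ has two eigenvalues with real part $1-b/2<0$. This has three consequences.

- $Q$ is not monotone for any inner product on $\mathbb R^3$.
- With a common value $\rho_i=\rho$, the algorithm of [5] is $x^{n+1}=(I-\lambda\rho Q)x^n$. For all $\lambda,\rho>0$, it diverges from almost every starting point.
- For arbitrary $\rho_i$, the $i$th row sum of $K$ is at least $|1-\rho_i|+b\rho_i>1$. So $\operatorname{spr}K>1$.

Our last theorem shows that, for (1.3), the greedy method converges whenever the problem is uniformly stable. It is in the tradition of the characterizations of P- and P$_0$-matrices by unique solvability [25, 26].

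**Theorem 3.3** *Let $F:X\to X$ be Lipschitz continuous. Consider* (1.3) *with $A_i=I$ and $\eta_i(x,y)=x-y$, and let $M=(M_1,\dots,M_m)$ range over all tuples of maximal monotone operators. The following are equivalent.*

(a) *$F$ is a uniform P-function.*

(b) *There are $\rho_i,\alpha>0$ such that* (P) *holds with $\ell=\infty$ for every $M$.*

(c) *There are $\rho_i,\lambda,C>0$ and $q\in(0,1)$ with the following property. For every $M$, the problem has exactly one solution $x^*$, and Algorithm* 3.1 *with $\lambda_n\equiv\lambda$ satisfies $\|x^n-x^*\|_*\le Cq^ne_0$ for all $x^0$ and $n\ge0$.*

(d) *There is $C'>0$ such that, for every $M$,*

$$\|x-y\|_*\le C'\max_i\|v_i-w_i\|$$

*whenever $v_i\in F_i(x)+M_i(x_i)$ and $w_i\in F_i(y)+M_i(y_i)$ for all $i$.*

*Proof* Corollary 3.2 shows that (a) implies (b). Theorem 3.1 shows that (b) implies (c), because we may take $\varepsilon=1$ and the constants (3.4) then do not depend on $M$.

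Assume (c), and let $x,y,v,w$ be as in (d). Replace $M_i$ by $M_i-w_i$. Then $y$ is the solution, and

$$x_i=R_i[x_i-\rho_iF_i(x)+\rho_i(v_i-w_i)].$$

The $i$th block of the residual at $x$ therefore has norm at most $\rho_i\|v_i-w_i\|$. Taking $x^0=x$ and $n=0$ in (c) gives (d).

Assume (d), and put $\alpha=1/C'$. For $x\ne y$, write $d=x-y$ and $f_i=F_i(x)-F_i(y)$. Let $\hat d_i=d_i/\|d_i\|$ if $d_i\ne0$, and $\hat d_i=0$ otherwise. Put

$$z_i=-f_i+\max\{0,\langle f_i,\hat d_i\rangle\}\,\hat d_i.$$

Then $\langle z_i,d_i\rangle\ge0$. So the set $\{(y_i,0),(x_i,z_i)\}$ is monotone, and it extends to the graph of a maximal monotone operator $M_i$ [24]. Apply (d) with $v_i=F_i(x)+z_i$ and $w_i=F_i(y)$. We obtain an index $i$ such that

$$d_i\ne0,\qquad\langle F_i(x)-F_i(y),\hat d_i\rangle\ge\alpha\|d\|_*. \tag{3.16}$$

It remains to find such an index for which $\|d_i\|$ is not too small. Let $\Lambda\ge\alpha$ be a Lipschitz constant of every $F_i$ for $\|\cdot\|_*$, and put $\theta=\alpha/(4m\Lambda)$. Form $d'$ from $d$ by replacing every block of norm at most $\theta\|d\|_*$ with zero. Then

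$$\|d-d'\|_*\le\frac{\alpha}{4\Lambda}\|d\|_*\le\frac14\|d\|_*.$$

Applying (3.16) to $y+d'$ and $y$ gives an index $i$ with $d_i'=d_i$, $\|d_i\|>\theta\|d\|_*$ and

$$\langle f_i,\hat d_i\rangle\ge\alpha\|d'\|_*-\Lambda\|d-d'\|_*\ge\frac\alpha2\|d\|_*.$$

Thus (1.2) holds with $\mu=\alpha\theta/2$, which proves (a). □

**Remark 3.4** In Example 1.2 the residual is $E_i=\min\{x_i,\rho(Qx+q)_i\}$. For every P-matrix $Q$ and sufficiently small $\rho$ and $\lambda$, relaxing the coordinate with the largest $|E_i|$ therefore solves the complementarity problem at a linear rate.

This is not a polynomial complexity bound. The guaranteed step $\lambda^*$ does not depend on the dimensions of the $H_i$, but it decreases exponentially with $m$, and we do not know whether this dependence is necessary. Condition (P) is also a uniform condition, so our results do not cover all problems with $\operatorname{spr}K=1$, or all merely monotone problems.
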